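# A Short Proof of Near-Optimality for Two-Source Cyclic Schedulers With Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two sources share a lossy channel without feedback, their status updates can be scheduled by repeating a fixed pattern. Liyanaarachchi, Ulukus and Akar gave an algorithm whose pattern comes arbitrarily close to the smallest weighted age of information (AoI) among cyclic schedules as a resolution parameter $\alpha$ grows. We give a short, self-contained proof of this result in their model, which has independent service times with finite variances, independent packet drops with probabilities below one, and positive weights. The proof consists of Jensen's inequality, an identity for a closed walk, and a scaling bound. It also shows that the algorithm is within a factor $(1+1/\alpha)^3$ of the cyclic optimum, whatever the system parameters.

## I. Introduction

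The age of a source at a remote monitor is the time since the generation of the newest update received from it, and its long-run average is a standard measure of timeliness [1]. When several generate-at-will sources use one channel, each transmission delays the other sources. The order of service must then be chosen to keep a weighted sum of the average ages small.

A transmitter that receives no feedback cannot observe the ages, which makes cyclic schedules a natural choice. The *Eywa* framework [2] designs them for lossy channels with equal deterministic service times. Reference [3] finds the best one for two sources with different random service times and no losses.

Liyanaarachchi, Ulukus and Akar [4] treat two sources with both losses and different service times. Their main result is that, for every $\epsilon>0$, their algorithm run at a sufficiently fine resolution is within $\epsilon$ of the optimum over cyclic schedules. Their argument has three steps. The AoI is computed from a Markov chain on pairs of positions in the cycle. A hierarchical arrangement of the cycle is argued, informally, to be best for both sources. Schedules of different lengths are then compared through repeated bisection, with approximations for long cycles. The extended version [5] states the same guarantee and builds on the same chain and arrangement.

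In this paper, we prove the result for the same algorithm without comparing any two patterns entry by entry. Our contributions are as follows:

- We bound the AoI of every cyclic schedule from below by a function of its transmission ratio alone, and show that the arrangement of [4] attains the bound for both sources. One identity, (8) below, handles both the hierarchy and the symmetry between the sources.
- We replace the bisection by a scaling inequality for this function, which gives the explicit factor $(1+1/\alpha)^3$ under the assumptions of Section II.

Several ingredients are known. The two-moment age formula (1) appears in an equivalent form in [3] and [5, Sec. 4.2]. Proving that evenly spread sequences are optimal by convex interpolation and Jensen's inequality is an idea of Hajek [6]; see also [7]. Our closed walk is the classical strip description of digital lines and Christoffel words [8], [9], and Euclid-type recursions are known to generate such words [9], [10]. We prove what we need directly and assume no result from these works.

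## II. System Model

We use the model of [4]. Sources $S_1$ and $S_2$ send fresh samples back to back over one channel. A transmission of $S_i$ takes a random time with mean $s_i>0$ and variance $v_i<\infty$. At its end, the packet is dropped with probability $p<1$ for $S_1$ and $q<1$ for $S_2$. All service times and drops are independent.

A cyclic schedule repeats a pattern with $u_1\ge1$ instances of $S_1$ and $u_2\ge1$ instances of $S_2$. Its *ratio* is $a=u_2/u_1$. Its placement vector has entries $r_j$, indexed modulo $u_1$, where $r_j$ counts the instances of $S_2$ between instances $j$ and $j+1$ of $S_1$. The average of the $r_j$ is $a$.

Let $\Delta_i$ be the long-run time average of the age of $S_i$. For weights $w_1,w_2>0$, the weighted AoI is $w_1\Delta_1+w_2\Delta_2$. We write $\Delta^*$ for its infimum over cyclic schedules of all lengths, and we do not assume that the infimum is attained. The weighted AoI of the round robin (RR) pattern $S_1S_2$ is denoted by $\Delta_{RR}$.

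## III. AoI Analysis

Consider a delivered packet of $S_1$, sent at instance $J$ of the cycle with service time $X$. The next delivery of $S_1$ takes $K$ further transmissions of $S_1$, where $\mathbb P(K=k)=(1-p)p^{k-1}$ for $k\ge1$, independently of $J$. Meanwhile, $S_2$ transmits
$$R=r_J+r_{J+1}+\dots+r_{J+K-1}$$
times. The time $T$ between the two deliveries is the sum of these $K+R$ service times and is independent of $X$. The area under the age curve over this interval is $XT+T^2/2$.

Successive deliveries follow the random walk $J\mapsto J+K$ modulo $u_1$. This walk is irreducible because $\mathbb P(K=1)>0$, and its stationary law is uniform. Taking $J$ uniform, the ergodic theorem gives, almost surely and for any starting position,
$$\Delta_1=\frac{\mathbb E[XT+T^2/2]}{\mathbb E[T]}=s_1+\frac{\mathbb E[T^2]}{2\,\mathbb E[T]}.\tag{1}$$

Since $J$ is uniform, $\mathbb E[R\mid K]=Ka$, and so $\mathbb E[T]=(s_1+as_2)/(1-p)$. Given $J$ and $K$, the second moment of $T$ is $Kv_1+Rv_2+(Ks_1+Rs_2)^2$. Therefore,
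$$\mathbb E[T^2]=\mathbb E\big[K(v_1+av_2)+K^2s_1(s_1+2as_2)+s_2^2R^2\big].\tag{2}$$
Only the term $R^2$ depends on the order of the pattern.

Let $\psi$ be the function on $[0,\infty)$ that equals $x^2$ at the integers and is affine between consecutive integers. It is convex and increasing, its slope at a non-integer $x$ is $2\lfloor x\rfloor+1$, and $\max(x,x^2)\le\psi(x)\le(x+1)^2$. Since $R$ is an integer, Jensen's inequality gives
$$\mathbb E[R^2\mid K]=\mathbb E[\psi(R)\mid K]\ge\psi(Ka).\tag{3}$$
Equality holds if
$$|R-Ka|<1\quad\text{for all values of }J\text{ and }K,\tag{4}$$
because $R$ then lies between $\lfloor Ka\rfloor$ and $\lceil Ka\rceil$, where $\psi$ is affine.

For real $x>0$, define
$$N(x)=\mathbb E\big[K(v_1+xv_2)+K^2s_1(s_1+2xs_2)+s_2^2\,\psi(Kx)\big],\tag{5}$$
$$F_1(x)=s_1+\frac{(1-p)\,N(x)}{2(s_1+xs_2)}.\tag{6}$$
The function $N$ is finite, convex and increasing. Define $F_2$ in the same way, with $(s_1,v_1,p)$ and $(s_2,v_2,q)$ exchanged. By (1)–(3), every cyclic schedule with ratio $a$ satisfies
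$$\Delta_1\ge F_1(a),\qquad \Delta_2\ge F_2(1/a).\tag{7}$$
Its weighted AoI is thus at least
$$F(a)=w_1F_1(a)+w_2F_2(1/a).$$

**Remark 1.** *The cycle length does not appear in $F$. This is because $K$ is not split into whole cycles and a remainder, as it is in [4].*

## IV. Minimizing the Weighted AoI

We now show that the arrangement of [4] attains both bounds in (7). That arrangement keeps two blocks $A$ and $B$, of which $m$ and $n$ copies are to be placed. A *grouping step* distributes the copies of $B$ among the copies of $A$. With $d=\lceil n/m\rceil$, it replaces the blocks and counts by
$$A'=AB^{d-1},\qquad B'=AB^{d},\qquad m'=dm-n,\qquad n'=n-(d-1)m.$$
The new blocks use exactly $m'+n'=m$ copies of $A$ and $n$ copies of $B$. The total count falls from $m+n$ to $m$, so the following procedure terminates.

> **Algorithm 1** (arrangement of the cycle [4])
>
> 1. Set $(A,B,m,n)=(S_1,S_2,u_1,u_2)$ and perform a grouping step.
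> 2. While $\min(m,n)>1$: exchange $(A,m)$ with $(B,n)$ if $m>n$, then perform a grouping step.
> 3. Output the cyclic pattern $A^mB^n$.

In [4], the block $S_1S_2^r$ is recorded as the entry $r$ of the placement vector, and $\lfloor n/m\rfloor$ is written in place of $d-1$. These two exponents differ only when $m'=0$, in which case $A'$ is not used.

To a cyclic word $W$ with $m$ letters $A$ and $n$ letters $B$, attach the closed walk that rises by $n$ at each $A$ and falls by $m$ at each $B$. Let $\sigma(W)$ be the difference between its greatest and least heights. Call $W$ *narrow* if $\sigma(W)<m+n$. Exchanging the roles of the letters only reflects the walk, so narrowness is symmetric in the two letters.

Suppose that $m,n\ge1$, and let $\sigma_A(W)$ be the difference between the greatest and least heights at which an $A$ starts. A lowest point of the walk is the start of a rise, and a highest point is the end of a rise. Hence,
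$$\sigma(W)=\sigma_A(W)+n.\tag{8}$$
In particular, $W$ is narrow if and only if $\sigma_A(W)<m$. We use this criterion twice.

*The output of Algorithm 1 is narrow.* The output can be read as a cyclic word in the two blocks of any stage. At the last stage this word is $A^mB^n$, for which $\sigma=mn<m+n$ because $\min(m,n)\le1$. Now undo one grouping step, passing from a narrow word $W'$ in $A',B'$ to the word $W$ in $A,B$. The walk of $W$ moves by
$$n-(d-1)m=n'\ \text{ across }A',\qquad n-dm=-m'\ \text{ across }B'.$$
Each of these blocks starts with its only $A$. So the walk of $W$, observed at the starts of the $A$'s, is exactly the walk of $W'$. Therefore $\sigma_A(W)=\sigma(W')<m'+n'=m$, and $W$ is narrow. Exchanges also preserve narrowness, so by induction the output is narrow as a word in $S_1,S_2$.

*A narrow schedule attains both bounds in (7).* Take $A=S_1$. From the start of instance $J$ of $S_1$ to the start of instance $J+K$, the periodically repeated walk moves by $Ku_2-Ru_1=u_1(Ka-R)$. The absolute value of this displacement is at most $\sigma_A<u_1$. Thus (4) holds, and $\Delta_1=F_1(a)$. Since narrowness is symmetric, also $\Delta_2=F_2(1/a)$.

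Algorithm 1 therefore minimizes both ages among all cyclic schedules with ratio $a$, and its weighted AoI is $F(a)$. In particular, $\Delta_{RR}=F(1)$.

It remains to choose the ratio. The search in [4] moves away from $a=1$ in each direction until one source alone costs more than RR. In our notation, it reads as follows.

> **Algorithm 2** (search over the ratio [4]), with an integer input $\alpha\ge1$
>
> 1. Set $a_{\max}=\inf\{a\ge1: w_1F_1(a)>\Delta_{RR}\}$ and $a_{\min}=\sup\{0<a\le1: w_2F_2(1/a)>\Delta_{RR}\}$.
> 2. List the ratio $1$, the ratios $j/\alpha<a_{\max}$, and the ratios $\alpha/j>a_{\min}$, for integers $j\ge\alpha$.
> 3. Apply Algorithm 1 to each listed ratio in lowest terms, and output a schedule with the least weighted AoI.

The list is finite, because $\psi(x)\ge x^2$ implies that $F_i(x)\to\infty$ as $x\to\infty$.

**Remark 2.** *Reference [4] leaves the range of $a$ in the two cutoffs implicit. We take each cutoff on the side of $1$ that it limits, and Section VI shows that the result can fail if the ranges are unrestricted. Since $F_1$ and $F_2$ are continuous, rational and real $a$ give the same cutoffs.*

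## V. Optimality of the Algorithm

**Theorem.** *Under the assumptions of Section II, for every integer $\alpha\ge1$, the weighted AoI $\Delta^{(\alpha)}$ of the output of Algorithm 2 satisfies*
$$\Delta^*\le\Delta^{(\alpha)}\le\Big(1+\frac1\alpha\Big)^3\Delta^*\le\Delta^*+\frac{7\Delta_{RR}}{\alpha}.\tag{9}$$
*In particular, for any $\epsilon>0$, the output is within $\epsilon$ of the cyclic optimum once $\alpha\ge7\Delta_{RR}/\epsilon$.*

*Proof.* We first bound the effect of rescaling the ratio. At every non-integer $x>0$,
$$x\psi'(x)\le2x^2+x\le3\psi(x),$$
so the continuous function $\psi(x)/x^3$ is nonincreasing. The other terms of (5) are affine in $x$ with nonnegative coefficients. Hence $N(x)\le N(\lambda x)\le\lambda^3N(x)$ for $\lambda\ge1$. Replacing $x$ by $\lambda x$ multiplies the denominator in (6) by a factor in $[1,\lambda]$. The same holds for $S_2$, so
$$\lambda^{-1}F_i(x)\le F_i(\lambda x)\le\lambda^3F_i(x),\qquad \lambda\ge1,\quad i=1,2.\tag{10}$$

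By (7), the middle inequality of (9) follows if we show that $\Delta^{(\alpha)}\le(1+1/\alpha)^3F(a)$ for every $a>0$. This is clear when $F(a)\ge\Delta_{RR}$, since the ratio $1$ is listed. Suppose that $F(a)<\Delta_{RR}$. Exchanging the sources inverts all ratios, including the listed ones, so we may assume that $a>1$.

The inequality $w_1F_1(x)\le\Delta_{RR}$ holds at $x=1$ and at $x=a$. After multiplication by $s_1+xs_2$, it says that a convex function of $x$ is at most an affine one. It therefore holds on all of $[1,a]$, and so $a\le a_{\max}$.

Let $b$ be the largest multiple of $1/\alpha$ strictly below $a$. Then $1\le b<a_{\max}$, so $b$ is listed. Moreover, $\lambda=a/b$ lies in $(1,1+1/\alpha]$. By (10),
$$\Delta^{(\alpha)}\le F(b)=w_1F_1(a/\lambda)+w_2F_2(\lambda/a)\le\lambda^3F(a)\le\Big(1+\frac1\alpha\Big)^3F(a).$$

The first inequality of (9) holds because the output is a cyclic schedule. The last follows from $(1+1/\alpha)^3\le1+7/\alpha$ and $\Delta^*\le\Delta_{RR}$. ∎

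## VI. Numerical Examples

We first illustrate the walk on the example $(u_1,u_2)=(11,41)$ of [4]. The counts in Algorithm 1 are $(11,41)$, $(3,8)$ and $(1,2)$, and the resulting placement vector is $\{3,4,4,3,4,4,4,3,4,4,4\}$. Working backwards with (8), the values of $\sigma$ are $2$, $2+8=10$ and $10+41=51$, each less than the corresponding $m+n$. The instances of $S_1$ start at heights $0,8,5,2,10,7,4,1,9,6,3$, any two of which differ by less than $u_1=11$.

Next, we show why the ranges in Remark 2 matter. Let $p=q=0$, $w_1=w_2=1/2$, $s_1=1$, $s_2=2$, $v_1=30$ and $v_2=0$. Then $\Delta_{RR}=8$, while $w_1F_1(a)\to8.25$ as $a\to0$. An infimum over all $a>0$ would give $a_{\max}=0$, and no ratio above $1$ would be examined for any $\alpha$. For $a\le1$, keeping only the terms $s_i$ and the variance terms gives $F(a)\ge 3/2+15/(1+2a)\ge6.5$. However, $F(2)=6.4$.

Finally, (9) allows the resolution to be fixed before the system is known. For example, $\alpha=302$ guarantees a weighted AoI within $1\%$ of $\Delta^*$ for every system in Section II.

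## VII. Conclusion

We have given a short proof that the two-source scheduler of [4] is near-optimal among cyclic schedules under independent packet drops. Jensen's inequality gives a lower bound that depends only on the transmission ratio, and a closed walk shows that the hierarchical arrangement attains it for both sources. Rounding the ratio to the search grid then costs a factor of at most $(1+1/\alpha)^3$.
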